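# Finite Bisimulation for a Bounded Episode of the Heart–ICD Loop: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An Implantable Cardioverter Defibrillator (ICD) monitors the heart and decides when to deliver a shock. Abbas, Jang, Jiang and Mangharam modeled one arrhythmia episode of the heart+ICD loop as a deterministic hybrid automaton with urgent transitions, bounded variables and bounded duration. Their main theorem says that this loop is STORMED and has a finite bisimulation. It relies on a separation between the jumps of the components, which they attribute to minimal delays.

We give a short proof for this model. One clock makes all flows monotonic at once, and the word spelled by a state's future execution determines its bisimulation class. The finite bisimulation needs no separation between components. The STORMED property holds exactly when that separation does, and an explicit, arbitrarily small delay enforces it.

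## 1. Introduction

An ICD must treat ventricular tachycardia and withhold therapy from the supraventricular rhythms that resemble it. Checking this behavior formally requires a model of the device together with the heart. Such a model has infinitely many states, and a finite bisimulation reduces it to a finite graph with the same untimed behavior.

Abbas et al. [1] built a model of this loop. Their main result [1, Thm. 5.1] is that the loop is STORMED and therefore has a finite bisimulation. The argument solves a separate system of monotonicity constraints for each of five modules and joins the solutions by a composition theorem. It then invokes the theorem of Vladimerou et al. [10], which alternately refines a partition along flows and jumps, using the finite bisimulations of o-minimal flows [9, 4]. We know of no later simplification.

The composition theorem needs a condition called Collection Separability. In [1] this condition is not proved, but is said to follow from modeling minimal delays, which are left unspecified. Some such provision is necessary, since without it the loop need not be STORMED (Appendix A).

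Our first contribution replaces the five constraint systems and the composition theorem. Each component has an evident quantity that its own jumps do not decrease. We add these quantities and a large multiple of one clock. The sum proves monotonicity and bounds the number of jumps. This also repairs a step of [1], because one of the five modules is not monotonic in isolation (Appendix B).

Our second contribution replaces the theorem of [10]. If each jump lasts one unit of time, a whole execution becomes a single definable signal, and states whose signals spell the same word are bisimilar. There is no refinement iteration. The only results we import are standard facts about o-minimal structures.

Several ingredients are borrowed. Time stamps and a dominating clock are used for the heart alone in [1, Thm. 3.1]. Counting jumps with a monotone linear function is the idea behind [10]. Word encodings of continuous trajectories are due to Brihaye, Michaux, Rivière and Troestler [4], and their suffix form to Brihaye [3]; see also [2]. Giving jumps a duration is the temporal regularization of [7] and the hybrid suspension of [8].

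**Organization.** Section 2 fixes definitions. Sections 3 and 4 describe the model and state the theorem. Section 5 proves the STORMED properties, and Section 6 constructs the bisimulation. The proof does not use the appendices.

## 2. Hybrid systems and bisimulations

### 2.1 Transition and hybrid systems

A *hybrid automaton* has a finite set $L$ of modes, a continuous state space $X\subset\mathbb R^n$, and finitely many edges between modes. Mode $\ell$ has a flow $\theta_\ell(u;x)$, considered for as long as it stays in $X$. Edge $e$ has a guard $G_e\subset X$ and a reset $R_e:G_e\to X$. Every edge is either a *self-loop* or a *mode change*. An edge $e$ leaving $\ell$ is *enabled* at $(\ell,x)$ if $x\in G_e$.

The states $Q=L\times X$ have two kinds of transitions.

- A *jump* $(\ell,x)\xrightarrow{e}(\ell',R_e(x))$ follows an enabled edge $e$ from $\ell$ to $\ell'$.
- A *time step* $(\ell,x)\xrightarrow{\tau}(\ell,\theta_\ell(u;x))$ of duration $u\ge0$ is allowed if no edge is enabled during $[0,u)$. Thus transitions are *urgent*. The label $\tau$ does not record $u$.

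An *execution* is a sequence of transitions starting at any state. The automaton is *deterministic* if at most one edge is enabled at each state. We write $\Delta$ for the change in a quantity over a jump or a piece of flow.

**Definition 2.1.** An equivalence relation $\sim$ on $Q$ is a *bisimulation* if, whenever $q\sim q'$ and $q\xrightarrow{a}r$, there is $r'\sim r$ with $q'\xrightarrow{a}r'$. It is *finite* if it has finitely many classes. It *respects* a partition if each class lies in one block.

### 2.2 O-minimality and STORMED systems

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of intervals. Points count as intervals throughout. The field with exponentiation, $\mathbb R_{\exp}$, is o-minimal [11]. So is $\mathbb R_{\mathrm{an},\exp}$, which also contains the restrictions of analytic functions to compact boxes [6].

**Uniform finiteness** [5, Ch. 3]. *If $Z\subset\mathbb R^k\times\mathbb R$ is definable in an o-minimal structure, there is $M$ such that every fiber $\{u:(z,u)\in Z\}$ is a union of at most $M$ intervals.*

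**Definition 2.2** ([10], in the form of [1, Def. 2.6]). A hybrid automaton is *STORMED* if there are $\phi\in\mathbb R^n$ and $d_{\min},\varepsilon,\zeta>0$ for which the following hold.

- **(S)** $d(R_e(G_e),G_{e'})>d_{\min}$ whenever $e'$ is a mode change that starts where $e$ ends.
- **(T)** $\theta_\ell(0;x)=x$ and $\theta_\ell(u+v;x)=\theta_\ell(v;\theta_\ell(u;x))$.
- **(O)** The automaton is definable in an o-minimal structure.
- **(RM)** Pieces of flow and mode changes satisfy $\phi\cdot\Delta x\ge\varepsilon\|\Delta x\|$. Self-loops with $\Delta x\ne0$ satisfy $\phi\cdot\Delta x\ge\zeta$.
- **(ED)** $\phi\cdot x$ is bounded on the guards.

## 3. Heart model

This section and the next record every feature of the model of [1] that the proof uses.

**Conventions.** As in [1], the model describes one episode of duration at most $D$, its state space is bounded and definable, and its components are deterministic and urgent. A component may read the modes and variables of others, but resets only its own variables $x^i$. In the parallel composition all enabled components jump together, so the composition is deterministic. A self-loop that would change nothing is not counted as enabled.

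A definable decision or time-out leads to the mode End, where nothing moves and no edge is available. Re-initializing the device belongs to the next episode. We treat the edge to End as the only edge of one more component, which has no variables.

The proofs in [1] use facts about the moment an edge is taken, such as $V=V_{th}$ at a threshold crossing, or a minimum time between beats. We count these facts as part of the guards and list them below. Guards may also be narrowed by any other definable conditions.

A *clock and stamp* are variables $0\le t_p\le t\le D$. The clock $t$ has rate 1 outside End and is never reset. The stamp $t_p$ changes only through the assignment $t_p:=t$.

**Cells.** The heart $\mathcal H_{CA}$ consists of $N^2$ cells, each with a voltage $V$, a clock and a stamp. In every mode, $\dot V$ is an affine function of the cell voltages. Every edge is a mode change whose only assignment is $t_p:=t$.

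Phases 1 and 2 of the action potential are timed: leaving them requires $t-t_p$ to reach a positive constant. Each other mode is entered at one voltage level and left at a different one. The finitely many levels are
$$V_{\min}<V_{th}<V_{th,2}<V_{\max,2}<V_{\max}$$
and the plateau voltages, which exceed $V_{th}$.

**Electrograms.** An electrogram $s$ is a fixed linear combination of the derivatives $\dot V$, and $y=|s|$. One may compute $s$ and $y$ from the state or, as in [1], carry them as coordinates that no reset assigns. The proof is the same in both cases.

## 4. ICD sensing and arrhythmia detection

The device $\mathcal H_{ICD}$ is the composition of a sensing module and several discriminators. Let $m>0$ be a lower bound for the tracking, blanking and decay periods and for the time between beats.

### 4.1 Sensing

The sensing module has a clock and stamp, a flag $f\in\{0,1\}$, and variables $y_M,Th,Th_0,eF$. It cycles through Peak Tracking, Blanking and Exponential Decay. Each mode change requires $t-t_p\ge m$, sets $t_p:=t$, and may reset $f,y_M,Th,Th_0,eF$.

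A self-loop stores a peak in $y_M$ and raises $f$ from 0 to 1. This is the reset used in the proof of [1, Thm. 4.1]. Appendix C discusses the variant in which it may fire again with $f=1$.

During decay the threshold flows by $u\mapsto\max(minTh,\ Th\,e^{-u\,eF/TC})$, where $Th\ge minTh$ and $eF\ge0$. The other registers are constant between jumps.

### 4.2 Discriminators

**Three Consecutive Fast Intervals (TCFI).** This module has a clock and stamp. At each beat, when $t-t_p\ge m$, a self-loop updates the last three interval lengths and sets $t_p:=t$.

**Vector Timing Correlation (VTC).** Starting this module assigns nothing, and it then stays in one mode. Its self-loops update a local timer, running sums and a record of recent correlations. It also has a variable $w$ that decreases at rate $\gamma>0$. Each self-loop occurs with $w\le1-\gamma T_s$, where $T_s>0$ is the sampling period, and sets $w:=1$.

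**Stability.** The timer for one Duration is not printed in [1]. We give it a clock and stamp $t',t'_p$ and include it in this module. The mode change into Accumulate sets $t'_p:=t'$. At each beat, a self-loop updates a local timer and two sums, and adds 1 to a counter $\kappa$. When $t'-t'_p$ reaches $DL>0$, a last mode change raises $\sigma_2$ from 0 to the computed variance, which is nonnegative.

**Other discriminators.** The remaining discriminators are declared STORMED in [1] but are not printed. We allow any finite number of further STORMED modules with bounded variables and speeds, definable in the same structure as the rest.

### 4.3 The closed loop

Let $\mathcal H=\mathcal H_{CA}\,\|\,\mathcal H_{ICD}$. Collection Separability takes the following form.

> **(CS)** There is $d>0$ such that, after any jump of $\mathcal H$, the continuous state is at distance at least $d$ from the guard of every mode change available to a component that kept its mode in that jump.

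In [1, Thm. 6.1] the condition is phrased for modules that do not jump and whose guards read only their own variables. The form above accounts for shared variables, individual cells, self-loops and End. Part (b) below shows that no weaker condition would suffice.

We also make the minimal delay explicit. For $h>0$, form $\mathcal H_h$ by adding one variable $t_*\in[-h,D]$, constant along flows. Every guard also requires $t-t_*\ge h$, and every jump also sets $t_*:=t$. Here $t$ is the clock of one fixed cell. With $t_*=-h$ initially, executions whose jumps are already at least $h$ apart are unchanged.

**Theorem 4.1.** *Let $\mathcal H$ be the bounded, deterministic, urgent closed loop of Sections 3 and 4.*

*(a) Every finite definable partition of its states is respected by a finite bisimulation.*

*(b) $\mathcal H$ satisfies (T), (O), (RM) and (ED). It is STORMED if and only if (CS) holds.*

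*(c) For every $h>0$, the loop $\mathcal H_h$ satisfies (CS), is STORMED, and has property (a).*

## 5. Composing the components

**Lemma 5.1.** *There are $\delta\in(0,1]$ and linear functions $\psi_i(x^i)$ with the following properties for each component $i$ of $\mathcal H$.*

*(i) Its jumps satisfy $\Delta\psi_i\ge\delta\|\Delta x^i\|$, and its self-loops satisfy $\Delta\psi_i\ge\delta$.*

*(ii) Any value of $x^i$ just after a mode change is at distance at least $\delta$ from any value at which a mode change out of the new mode is enabled.*

*Proof.* (i) The state space is bounded. It therefore suffices that each edge either gains a fixed positive amount, or is a mode change that gains exactly $\|\Delta x^i\|$. The table verifies this.

| Component | $\psi_i$ | Gain at a mode change | Gain at a self-loop |
|---|---|---|---|
| Cell | $t_p$ | $\lVert\Delta x^i\rVert$ | no such edge |
| Sensing | $t_p+\frac m2 f$ | $\ge m-\frac m2$ | $\frac m2$ |
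| TCFI | $t_p$ | no such edge | $\ge m$ |
| VTC | $w$ | $0=\lVert\Delta x^i\rVert$ | $\ge\gamma T_s$ |
| Stability | $t'_p+\sigma_2+\kappa$ | $\lVert\Delta x^i\rVert$ | $1$ |
| Edge to End | $0$ | $0=\lVert\Delta x^i\rVert$ | no such edge |

(ii) The timed cell modes, the sensing modes and Accumulate are entered with clock minus stamp equal to 0. They are left with this difference at least a positive constant. The other cell modes are entered and left at different voltage levels. No other listed mode is both entered and left by mode changes of its component.

For an unprinted STORMED module with vector $\phi^i$, take $\psi_i=\phi^i\cdot x^i$. Then (i) and (ii) follow from its (RM), its (S) and boundedness. Finally, choose $\delta$ small enough for all components. ∎

Lemma 5.1 places no condition on how $\psi_i$ behaves along flows. One clock takes care of all the flows.

**Lemma 5.2.** *Consider $\mathcal H$ or $\mathcal H_h$. Let $\psi$ be linear and $\delta\in(0,1]$. Suppose that all jumps satisfy $\Delta\psi\ge\delta\|\Delta x\|$ and all self-loops satisfy $\Delta\psi\ge\delta$. Then (T), (O), (RM) and (ED) hold, with $\varepsilon=\zeta=\delta$ and $\phi\cdot x=Ct+\psi(x)$ for a constant $C$.*

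*Proof.* Apart from $y=|s|$ and the threshold decay, the listed flows solve autonomous affine equations. All have the semigroup property, so (T) holds. On the bounded state space their speed is at most some constant $K$.

Outside End a flow lasts at most $D$, and a matrix exponential restricted to $[0,D]$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Guards and resets use arithmetic, comparisons, logarithms and derivatives of definable signals. This gives (O). If the exponents are real, as in [1], then $\mathbb R_{\exp}$ suffices.

Choose $B$ with $|\psi(z)|\le B\|z\|$ for all $z$, and set $C=K(1+B)$. A piece of flow of duration $u$ outside End has $\Delta t=u$ and $\|\Delta x\|\le Ku$. Hence
$$\phi\cdot\Delta x\ \ge\ Cu-BKu\ =\ Ku\ \ge\ \|\Delta x\|.$$
In End, $\Delta x=0$. Jumps leave $t$ unchanged, so for them $\phi\cdot\Delta x=\Delta\psi$. This proves (RM), and boundedness gives (ED). ∎

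*Proof of Theorem 4.1(b).* Put $\psi=\sum_i\psi_i$. By Lemma 5.1(i), every jump satisfies
$$\Delta\psi\ \ge\ \delta\sum_i\|\Delta x^i\|\ \ge\ \delta\|\Delta x\|.$$
A self-loop of $\mathcal H$ contains a self-loop of some component, so it gains at least $\delta$. Thus Lemma 5.2 applies.

It remains to show that (S) and (CS) are equivalent. Assume (CS), and take $x\in R_e(G_e)$ and $x'\in G_{e'}$ as in (S). Some component changes mode on $e'$. If it kept its mode on $e$, then $\|x-x'\|\ge d$. Otherwise $\|x-x'\|\ge\delta$ by Lemma 5.1(ii). So (S) holds. Conversely, wherever a component's mode change is enabled, a mode change of $\mathcal H$ is enabled. Hence (S) implies (CS). ∎

The same argument applies to any sub-collection containing a clock that is never reset. It therefore also covers $\mathcal H_{CA}$ and $\mathcal H_{ICD}$ separately, with the input of the latter regarded as part of its flow, as in [1].

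**Lemma 5.3.** *The number of jumps in an execution of $\mathcal H$ is uniformly bounded, whether or not (CS) holds.*

*Proof.* Take $\phi$ as above, and let $\Omega=\sup_X\phi\cdot x-\inf_X\phi\cdot x$. By monotonicity and the triangle inequality, $\phi\cdot x$ grows between two states of an execution by at least $\delta$ times their distance.

Fix a component and list its jumps in order. Each self-loop gains at least $\delta$, so there are at most $\Omega/\delta$ of them. Between two adjacent mode changes in the list, the gain is at least $\delta^2$ by Lemma 5.1(ii). So there are at most $\Omega/\delta^2$ such pairs. Every mode change comes first, follows a self-loop, or ends such a pair. The list therefore has length at most $1+2\Omega/\delta+\Omega/\delta^2$. Now sum over the components. ∎

## 6. Finite bisimulation from one word

**Theorem 6.1.** *Consider a deterministic, urgent hybrid automaton satisfying (T) and (O), whose executions have at most $J$ jumps. Every finite definable partition $\mathcal P$ of its states is respected by a finite bisimulation.*

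*Proof.* Split the blocks of $\mathcal P$ along the guards, so that the block of a state determines which edge, if any, is enabled there.

*The signal.* Let a time step have length equal to its duration, and let a jump have length 1. Write $q\Rightarrow_u r$ if an execution of total length $u$ leads from $q$ to $r$.

By (T), time steps can be merged and subdivided. A state with an enabled edge allows exactly one jump and no time step of positive duration. So, up to subdivision, all executions from $q$ are initial parts of one maximal execution. Lay it along $[0,\infty)$, with each jump occupying an open unit interval, and define
$$
c_q(u)=\begin{cases}
\text{the block of } r & \text{if } q\Rightarrow_u r,\\
e & \text{if } q\Rightarrow_v r \text{ for some } r \text{ enabling } e \text{ and some } v\in(u-1,u),\\
\bot & \text{otherwise.}
\end{cases}
$$
The value $\bot$ occurs only after the execution has ended. Uniqueness of the maximal execution gives
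$$q\Rightarrow_u r\quad\Longrightarrow\quad c_r(v)=c_q(u+v)\ \text{ for all } v\ge0. \tag{1}$$

*Finitely many words.* The relation $q\Rightarrow_u r$ is definable. Indeed, it is a finite disjunction over the edge sequences of length at most $J$, with existential quantifiers for the durations and intermediate states. Hence $\{(q,u):c_q(u)=a\}$ is definable for each of the finitely many letters $a$.

By uniform finiteness, the number of maximal intervals on which $c_q$ is constant is bounded independently of $q$. Let $W(q)=a_1\cdots a_k$ list the values on these intervals in order. Then $W$ takes finitely many values. Define $q\sim q'$ to mean $W(q)=W(q')$. Since $a_1$ is the block of $q$, this relation respects $\mathcal P$.

*Bisimulation.* It suffices to show that, for each label, $W(q)$ determines the set of words of the successors of $q$.

A time step of duration $u$ exists exactly when $c_q$ takes only block values on $[0,u]$. If $u$ lies in the $j$th interval, then by (1) the successor has word $a_j\cdots a_k$. So the words of the $\tau$-successors are exactly the suffixes $a_j\cdots a_k$ for which $a_1,\dots,a_j$ are all blocks.

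The letter $a_1$ determines whether an edge $e$ is enabled. If $q\xrightarrow{e}r$, then $c_q$ equals $a_1$ at 0 and equals $e$ on $(0,1)$. By (1), $W(q)=a_1\,e\,W(r)$, which determines $W(r)$. ∎

*Proof of Theorem 4.1(a) and (c).* Part (a) follows from Theorem 6.1, whose hypotheses are supplied by part (b) and Lemma 5.3.

In $\mathcal H_h$, every jump raises $t_*$ by at least $h$. Since the state space is bounded, Lemma 5.2 applies to $\psi=t_*$ with a small $\delta$. Every reset lands in $\{t-t_*=0\}$, and every guard lies in $\{t-t_*\ge h\}$. These sets are at least $h/\sqrt2$ apart, which gives (S) and (CS). Finally, an execution has at most $1+D/h$ jumps, so Theorem 6.1 applies. ∎

**Remarks.** The proof of (c) does not use Lemma 5.1. It holds for arbitrary definable guards and resets that leave $t$ unchanged. In particular, threshold guards may be inequalities, so that a threshold still exceeded when the delay expires triggers its edge then.

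The definability of $\Rightarrow$ also shows that the set reachable from a definable initial set is definable. If (CS) is assumed only at reachable states, as in [1], narrow the guards to that set and apply (b). This changes no execution from the initial set.

## 7. Conclusion

For one bounded episode of the deterministic, urgent heart+ICD loop, one linear function bounds the number of jumps, and one word per state gives a finite bisimulation. Separation between components is needed only for clause (S) of the STORMED definition. As in [1], the result asserts that the bisimulation exists and does not assert that it can be computed.

## References

[1] H. Abbas, K. J. Jang, Z. Jiang and R. Mangharam. Model checking implantable cardioverter defibrillators. arXiv:1512.08083, 2015. Statement numbers refer to this version. Conference version: Towards model checking of implantable cardioverter defibrillators, *HSCC*, 2016.

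[2] P. Bouyer, T. Brihaye and F. Chevalier. O-minimal hybrid reachability games. *Logical Methods in Computer Science* 6(1:1), 2010.

[3] T. Brihaye. Words and bisimulations of dynamical systems. *Discrete Mathematics and Theoretical Computer Science* 9(2):11–32, 2007.

[4] T. Brihaye, C. Michaux, C. Rivière and C. Troestler. On o-minimal hybrid systems. *HSCC*, 2004.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85:19–56, 1994.

[7] K. H. Johansson, M. Egerstedt, J. Lygeros and S. Sastry. On the regularization of Zeno hybrid automata. *Systems & Control Letters* 38:141–150, 1999.

[8] M. D. Kvalheim, P. Gustafson and D. E. Koditschek. Conley's fundamental theorem for a class of hybrid systems. arXiv:2005.03217, 2020.

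[9] G. Lafferriere, G. J. Pappas and S. Sastry. O-minimal hybrid systems. *Mathematics of Control, Signals, and Systems* 13:1–21, 2000.

[10] V. Vladimerou, P. Prabhakar, M. Viswanathan and G. Dullerud. STORMED hybrid systems. *ICALP*, 2008.

[11] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9:1051–1094, 1996.

## Appendix

### A. Separability can fail without delays

Let the cell voltages range independently, with the threshold guards not narrowed. Put two cells in Phase 4 with voltages $V_{th}$ and $V_{th}-\eta$, at a state where the edge to End is not enabled. The first cell jumps. The second keeps its mode and is at distance $\eta$ from its guard. Since $\eta>0$ can be arbitrarily small, both (CS) and (S) fail. The STORMED assertion of [1] therefore needs its proviso about delays, or some other restriction that excludes such states.

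### B. VTC is not monotonic in isolation

Let the correlation record be $\nu=(-1,\dots,-1)$. The reset R1 displayed in the proof of [1, Lemma 5.2] sends the state $(t,\mu,\alpha,\beta,\nu,w)$ to $(0,0,0,0,\nu,1)$. Two successive poorly correlated beats thus leave the module in the same state, although its timer runs between them. Under (RM), $\phi\cdot x$ would have strictly increased. So no vector $\phi$ works for this module alone. In Lemma 5.2 above, the decrease of $w$ is offset by a clock outside the module.

### C. Repeated peaks

Suppose the sensing self-loop, whose guard requires $\dot y=0$ and $\ddot y<0$, may also fire when $f=1$. Part (c) of Theorem 4.1 is unaffected. We do not claim (b) for this variant, because such a firing may change the state by an arbitrarily small amount.

Part (a) remains true. The extra firings change only $y_M$, which occurs neither in $\psi$ nor in the gaps of Lemma 5.1(ii). Omitting $y_M$ from all norms, the count in Lemma 5.3 still bounds the number of all other jumps. Before, between and after those jumps, $y$ follows a member of a fixed definable family of signals. The times at which $\dot y=0$ and $\ddot y<0$ are isolated, so uniform finiteness bounds their number. The loop fires at most once at each such time, since a second firing would change nothing. The total number of jumps is again uniformly bounded, and Theorem 6.1 applies.
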